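# A Short Proof of Unbiasedness for Markov Chain Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Murray (2017) estimate the reciprocal $1/Z$ of a normalizing constant by randomly truncating a series built from a Metropolis–Hastings chain. Their main result is that the backward coupled estimator is integrable and unbiased on any state space, provided that the inverse importance weights have finite mean. We give a short, self-contained proof that needs no ergodic theorem and no analysis of when two chains meet. An exact identity expresses the bias after each term of the series through the next term, so the bias vanishes because the terms do. The argument also covers the forward coupled estimator, without the original restriction to finite state spaces.

## 1 Introduction

The likelihood of a Markov random field contains a factor $1/Z$ that usually cannot be computed. Lyne et al. (2015) showed that an unbiased estimate of this factor, even one that is sometimes negative, is enough for asymptotically exact posterior inference. Wei and Murray (2017) obtained such estimates by applying the couplings of Glynn and Rhee (2014) to a Metropolis–Hastings chain with independent proposals. Their main guarantee (their Proposition 4) is that the Rao–Blackwellized backward coupled estimator (RBBCE) is integrable with mean $1/Z$.

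Two facts lie behind this guarantee: the approximations that enter the series decrease, and their means tend to $1/Z$. We simplify the proof of each, under the same hypotheses.

First, the original proof that the approximations decrease follows two chains through a case analysis of their acceptances. We instead view a transition as a nondecreasing map on importance weights, following the ordering of Corcoran and Tweedie (2002). The inequality then takes one line.

Second, the original proof takes the limit of the means from the convergence of the chain. On a general state space this calls for an ergodic theorem, and for a further argument because inverse weights can be unbounded. We show that the limit follows directly from the first fact and detailed balance. This is the main simplification, and it leaves nothing to quote beyond basic integration theory.

## 2 Preliminaries

Let $P=P^*/Z$ be a target density, with $0<Z<\infty$, and let $Q$ be a proposal density. Both have full support on a space $\mathcal X$. We use them only through the importance weight $W=P^*(X)/Q(X)$ of a draw $X\sim Q$, which satisfies
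$$0<W<\infty,\qquad \mathbb E[W]=Z .$$
Any random variable with these properties will do, including an average over a batch of weights. The one further hypothesis of Wei and Murray is
$$\mathbb E[1/W]=\mathbb E_{X\sim Q}\big[Q(X)/P^*(X)\big]<\infty. \tag{1}$$

Russian roulette truncation (McLeish, 2011; Glynn and Rhee, 2014) stops a series at a random index $N$ and divides the $i$-th term by the probability of reaching it. Throughout, $N$ is a nonnegative random integer, independent of everything else, with $\Pr(N\ge i)>0$ for all $i$.

## 3 Writing the Estimators with Random Maps

Let $W_0,W_1,\dots$ be copies of $W$ and let $r_0,r_1,\dots$ be uniform on $(0,1)$, all independent. A Metropolis–Hastings chain with current weight $x$ accepts a proposal of weight $W_i$ when $r_i<W_i/x$. Its next weight is therefore
$$\phi_i(x)=\begin{cases}W_i & \text{if } x<W_i/r_i,\\ x & \text{otherwise.}\end{cases}$$

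### 3.1 Backward Coupling

Define
$$H_0(x)=1/x,\qquad H_{i+1}=H_i\circ\phi_i,\qquad V_i=H_i(W_i).$$
So $V_i$ is the final inverse weight of a chain that starts at $W_i$ and is offered $W_{i-1},\dots,W_0$ in turn. The function $H_i$ depends only on the pairs $(W_j,r_j)$ with $j<i$. RBBCE averages out the uniforms and then truncates:
$$Y_i=\mathbb E[V_i\mid W_0,W_1,\dots],\qquad S=Y_0-\sum_{i=1}^{N}\frac{Y_{i-1}-Y_i}{\Pr(N\ge i)}. \tag{2}$$
We write $m_i=\mathbb E[V_i]=\mathbb E[Y_i]$.

This is Wei and Murray's definition, with their weight $w^{(N-i)}$ renamed $W_i$. The renaming does not change the law of $S$, since their weights are i.i.d. given $N$.

*Remark.* Our proofs use only (2), but we confirm that it is what their Algorithm 2 computes. Let $W_k$ be a largest weight among $W_0,\dots,W_{i-1}$. If $W_i<W_k$, the chain started at $W_i$ must accept $W_k$, so $Y_i=Y_k$. Otherwise, conditioning on which proposal is accepted first, if any, gives
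$$Y_i=\sum_{j<i}Y_j\,\frac{W_j}{W_i}\prod_{j<l<i}\Big(1-\frac{W_l}{W_i}\Big)+\frac1{W_i}\prod_{l<i}\Big(1-\frac{W_l}{W_i}\Big).$$
These are the two branches of that algorithm.

### 3.2 Forward Coupling

The forward coupled estimator (FCE, their Algorithm 1) starts two chains at $W_0$ and lets one of them skip $\phi_1$. Put $G_1(x)=1/x$, and $G_i(x)=1/(\phi_i\circ\dots\circ\phi_2)(x)$ for $i\ge2$. The output is
$$S_{\mathrm F}=\frac1{W_0}+\sum_{i=1}^N\frac{\Delta_i}{\Pr(N\ge i)},\qquad \Delta_i=G_i(\phi_1(W_0))-G_i(W_0).$$

## 4 Unbiasedness in $1/Z$

We need one inequality and one identity.

**Lemma 1.** *For all $i\ge0$, $V_{i+1}\le V_i$, and hence $Y_{i+1}\le Y_i$.*

*Proof.* Each $\phi_i$ equals $W_i$ below the threshold $W_i/r_i>W_i$ and is the identity from there on. So it is nondecreasing, with minimum $W_i$. Every $H_i$ is therefore nonincreasing, and
$$V_{i+1}=H_i(\phi_i(W_{i+1}))\le H_i(W_i)=V_i. \qquad\square$$

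The identity is the usual detailed balance calculation (Hastings, 1970).

**Lemma 2.** *For all $i\ge 0$, $\mathbb E[W_iV_i]=1$.*

*Proof.* We have $W_0V_0=1$. For the induction step, put $A=W_{i+1}$ and $B=W_i$. Averaging over $r_i$ gives
$$\mathbb E[W_{i+1}V_{i+1}]=\mathbb E\big[\min(A,B)\,H_i(B)\big]+\mathbb E\big[(A-\min(A,B))\,H_i(A)\big],$$
with both integrands nonnegative. Since $A$ and $B$ are i.i.d. and independent of $H_i$, we may exchange them in the second term. The sum becomes $\mathbb E[B\,H_i(B)]=\mathbb E[W_iV_i]$. $\square$

**Proposition 1** (Wei and Murray, 2017, Proposition 4). *If (1) holds, then $\mathbb E|S|<\infty$ and $\mathbb E[S]=1/Z$.*

*Proof.* By (1) and Lemma 1, the means $m_i$ are finite and decrease to a limit, so $m_{i-1}-m_i\to0$. For $i\ge1$, the weight $W_i$ is independent of $V_{i-1}$, so Lemma 2 gives
$$Z\,m_{i-1}-1=\mathbb E\big[W_i\,(V_{i-1}-V_i)\big]. \tag{3}$$
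Here $0\le V_{i-1}-V_i\le V_0$, and $V_0$ is also independent of $W_i$. Splitting (3) at $W_i=c$, for any $c>0$,
$$0\le Z\,m_{i-1}-1\le c\,(m_{i-1}-m_i)+m_0\,\mathbb E\big[W\,\mathbf 1\{W>c\}\big]. \tag{4}$$
Let $i\to\infty$ and then $c\to\infty$. Since $\mathbb E[W]<\infty$, we get $m_i\to1/Z$.

The terms of the sum in (2) are nonnegative and independent of $N$. By monotone convergence, that sum has mean $\sum_{i\ge1}(m_{i-1}-m_i)=m_0-1/Z$. Thus $S$ is a difference of two integrable variables, and $\mathbb E[S]=m_0-(m_0-1/Z)=1/Z$. $\square$

This completes the proof of the main result. The same sequence $m_i$ also controls FCE. Wei and Murray treat FCE by a separate argument for finite $\mathcal X$ (their Proposition 3). Condition (1) is automatic in that case, so the next statement contains theirs.

**Proposition 2.** *If (1) holds, then on any state space $\mathbb E|S_{\mathrm F}|<\infty$ and $\mathbb E[S_{\mathrm F}]=1/Z$.*

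*Proof.* Applying $k$ distinct maps $\phi_j$ to an independent copy of $W$ gives an inverse weight with mean $m_k$. So the two terms of $\Delta_i$ have means $m_i$ and $m_{i-1}$, and every $\Delta_i$ is integrable.

Let $i\ge2$. The maps are nondecreasing and $\phi_2\ge W_2=\phi_2(W_2)$, so both terms of $\Delta_i$ are at most $G_i(W_2)$, which has mean $m_{i-2}$. Since $|a-b|\le 2g-a-b$ whenever $a,b\le g$,
$$\mathbb E|\Delta_i|\le 2m_{i-2}-m_{i-1}-m_i .$$
These bounds telescope to a sum of at most $2m_0+m_1$. By Fubini's theorem, $S_{\mathrm F}$ is integrable with mean $m_0+\sum_{i\ge1}(m_i-m_{i-1})=1/Z$. $\square$

### 4.1 Comparison to Existing Arguments

The statement of Lemma 1, and its use to telescope the series, are due to Wei and Murray. Their proof of it (their Lemma 3) locates the heaviest later proposal, compares it with the starting weight, and then tracks the first acceptance. Our proof combines two older ideas. One is that the independence sampler is monotone when states are ordered by weight (Corcoran and Tweedie, 2002). The other is backward iteration of monotone maps (Loynes, 1962; Propp and Wilson, 1996).

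The larger difference concerns the limit $m_i\to1/Z$, which Wei and Murray infer, without further proof, from the convergence of the chain to $P$. There are two standard ways to justify that convergence:

- Check invariance, irreducibility and aperiodicity, and apply the ergodic theorem for general state spaces (Roberts and Rosenthal, 2004, Theorem 4).
- Check invariance, couple the chain to a stationary copy, show that the meeting time is geometric given the starting points, and integrate over those points. This coupling is studied by Liu (1996), Roberts and Rosenthal (2011), Deligiannidis et al. (2026) and Papp and Power (2026).

Both routes give convergence in total variation, which must then be extended to the unbounded inverse weight by uniform integrability. Our proof keeps one instance of invariance (Lemma 2) and one truncation (4). The convergence theorem that would stand between them is replaced by (3). We have not seen (3) used in this way, and we know of no other proof of Proposition 1 besides the original.

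The closest later result is that of Deligiannidis et al. (2026, Section 5.6). They obtain finite moments for a different unbiased estimator of $1/Z$, which runs coupled chains until they meet. Their assumptions include $\mathbb E[W^p]<\infty$ for some $p>1$, which Propositions 1 and 2 do not require.

## 5 Demonstration

In a small case, identity (3) determines the bias exactly. Let $W$ equal $2$ or $4$ with equal probability, as in Wei and Murray's Example 2, so that $Z=3$ and $m_0=3/8$. A chain started at weight $2$ accepts its first proposal, so $V_i\ne V_{i-1}$ only if $W_i=4$. Then (3) reads
$$3m_{i-1}-1=4(m_{i-1}-m_i),$$
whose solution is $m_i=\frac13+\frac1{24}\,4^{-i}$.

## 6 Discussion

Unbiasedness of both estimators follows from two properties of a single Metropolis–Hastings step: it preserves the order of the weights, and it satisfies detailed balance. The first makes the corrections summable. The second turns small corrections into small bias.

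Condition (1) cannot be weakened for general $N$. Both estimators equal $1/W_0$ when $N=0$, so (1) is necessary for integrability whenever $\Pr(N=0)>0$. Like the original results, ours concern first moments only and do not bound the variance.
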